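# A Short Convergence Proof for General-Sum Interactive Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the $\mathcal O(1/\sqrt K)$ convergence rate of general-sum interactive inverse reinforcement learning (GSIIRL). The proof needs no policy-gradient formula and no perturbation bound for an inverse matrix. It rests on one observation: the exact solution of the hypergradient linear system almost solves every sampled system, however noisy the sample is. The original statement fails without conditions that its proof uses implicitly. We state these conditions and prove the same bound with the same parameters.

## 1 Introduction

Inverse reinforcement learning (IRL) infers a reward function from the behavior of an expert (Ng & Russell, 2000). In interactive IRL, the learner takes part in the game that produces this behavior. The paper *Learn from Interactions: General-Sum Interactive Inverse Reinforcement Learning*, cited as [LI], treats this task as a bi-level problem and estimates the hypergradient by simultaneous perturbation stochastic approximation (SPSA). Its main result, Theorem 2, bounds the mean squared hypergradient over $K$ iterations by $\mathcal O(1/\sqrt K)$.

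The proof in [LI, A.2–A.8] derives formulas for the derivatives of both objectives and bounds six approximation errors. It imports lemmas of Spall (1992) and Ghadimi & Wang (2018), and it ends by estimating eleven sums.

**Contribution.** We simplify the argument in three ways. First, one closure argument replaces all the derivative formulas and lowers the required smoothness from $C^4$ to $C^3$. Second, one scalar identity replaces the analysis of the inverse Hessian estimate. Third, every error is measured against $(k+1)^{-1/2}$, so only one sum remains. We use no lemma from [LI] or from the optimization literature.

**Scope.** Read literally, the theorem of [LI] needs two corrections.

- The proof in [LI] omits the outer projection and uses a strongly convex lower level with a stationary minimizer. Smoothness alone does not justify these steps, and the printed bound can fail (Appendix A.6). Our Assumptions 2 and 3 ask for no more than that proof uses.
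- The algorithm inverts an estimate of rank one. We solve the corresponding linear system from a warm start, which gives the printed step whenever the inverse exists.

## 2 Related Work

**Interactive IRL.** The problem, the algorithm and the rate come from [LI]. Mao et al. (2026, Theorem 6.3) state the same theorem for the same estimator and parameters.

**Bi-level optimization.** Implicit differentiation and inner-loop contraction are used here as in Ghadimi & Wang (2018). Warm starts for the linear system appear in Ji et al. (2021), Arbel & Mairal (2022) and Dagréou et al. (2022). Rando & Vaiter (2026) combine them with finite differences, taking small stochastic gradient steps on the system. Our last step is the usual telescoping argument for biased stochastic gradients (Ghadimi & Lan, 2013; Ajalloeian & Stich, 2020). Corollary 1.1 uses the envelope argument of Davis & Drusvyatskiy (2019).

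**Randomized linear solvers.** Projection onto a random equation is the randomized Kaczmarz, or sketch-and-project, method (Strohmer & Vershynin, 2009; Gower & Richtárik, 2015). We borrow its contraction argument. Our observation is that the SPSA system of GSIIRL is already such a random equation.

## 3 Motivating Example

The hypergradient requires a vector $u^*=H^{-1}v$, where $H$ is the lower-level Hessian and $v$ is a gradient of the upper-level objective. Suppose that the lower-level objective is quadratic and the upper-level objective is linear. Write $\Delta^{-1}$ for the coordinatewise reciprocal of a perturbation $\Delta$. SPSA returns
$$\hat H=\Delta^{-1}(H\Delta)^\top,\qquad \hat v=\langle v,\Delta\rangle\,\Delta^{-1}.$$
In dimension two or more, $\hat H$ is singular. Nevertheless, the symmetry of $H$ gives
$$\hat Hu^*=\hat v\qquad\text{for every }\Delta .$$
Projecting a guess onto the solutions of $\hat Hu=\hat v$ therefore never moves it away from $u^*$, and on average moves it closer by a constant factor. There is no need to compare $\hat H$ with $H$.

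## 4 Model and Problem Statement

**Markov game.** The game has Borel state and joint action spaces $S$ and $A$, initial law $P_0$, transition kernel $P$, finite horizon $T$ and discount factor $\gamma$. The action space carries a finite nonzero measure $da$. The learner's reward $r_{ld}+r_{li}$ and the expert's reward $r_e$ consist of bounded measurable functions.

We abbreviate the reward parameters $\theta_l,\theta_e$ of [LI] to $x,y$. They range over the closed unit balls $\Theta_l\subset\mathbb R^n$ and $\Theta_e\subset\mathbb R^m$. As in [LI, (5)–(7)], the estimated rewards $r_{ld}^x$ and $r_e^y$ determine a joint policy through the soft Bellman recursion, with $V_T=0$:
$$
\begin{aligned}
Q_t(s,a)&=(r_{ld}^x+r_{li}+r_e^y)(s,a)+\gamma\int V_{t+1}(s')\,P(ds'|s,a),\\
V_t(s)&=\ln\int_A e^{Q_t(s,a)}\,da,\qquad \pi_t^{x,y}(a|s)=e^{Q_t(s,a)-V_t(s)}.
\end{aligned}\tag{1}
$$

**Bi-level problem.** The two objectives are
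$$
f(x,y)=E^{\pi^{x,y}}\sum_{t<T}\gamma^t(r_{ld}+r_{li})(s^t,a^t),\qquad
L(x,y)=-\int\sum_{t<T}\ln\pi_t^{x,y}(a^t|s^t)\,dD+\frac\lambda2\|y\|^2 .
$$
Here $D$ is the counting measure of the demonstrations, held fixed as in the derivatives computed in [LI]. We also allow $D$ to be the $x$-dependent law of the interaction, obtained from (1) with $r_e$ in place of $r_e^y$. The appendix of [LI] writes $r_{ld}^x$ for $r_{ld}$ in $f$, and our proof covers this variant too.

The learner maximizes
$$F(x)=f(x,y^*(x))\ \text{ over }\Theta_l,\qquad y^*(x)=\arg\min_{y\in\Theta_e}L(x,y).$$

## 5 Algorithm

Let $\Pi$ denote Euclidean projection. As in the analysis of [LI], the values of $f$ and $\nabla L$ are exact, and the randomness comes from the perturbations. The algorithm starts from fixed points of $\Theta_l$ and $\Theta_e$, with $u_0=0$.

### 5.1 Inner loop

At iteration $k$, the learner obtains $y_k$ by applying
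$$y\mapsto\Pi_{\Theta_e}\big(y-\beta\nabla_yL(x_k,y)\big)\tag{2}$$
at least $t_k-1$ times to the previous estimate. The step satisfies $0<\beta<2/M$, where $M=\max_{\Theta_l\times\Theta_e}\|\nabla_y^2L\|$.

### 5.2 Outer loop

The learner draws $(\Gamma_k,\Delta_k)\in\mathbb R^n\times\mathbb R^m$ independently of the past. Each vector has independent zero-mean coordinates $\xi$ with $|\xi|\le B$ and $E\xi^{-2}\le B^2$, for example random signs. The last condition is the finite-variance condition of Spall (1992). Only the first inverse moment is listed in [LI], but the variance bound there needs the second.

For a scalar or vector function $\phi$, put
$$
\delta_x\phi=\frac{\phi(x_k+p_k\Gamma_k,y_k)-\phi(x_k-p_k\Gamma_k,y_k)}{2p_k},\qquad
\delta_y\phi=\frac{\phi(x_k,y_k+p_k\Delta_k)-\phi(x_k,y_k-p_k\Delta_k)}{2p_k}.
$$
Let $b_k=\delta_yf$ and $c_k=\delta_y\nabla_yL$. The SPSA estimates of $\nabla_y^2L$ and $\nabla_yf$ are $\hat H=\Delta_k^{-1}c_k^\top$ and $\hat v=b_k\Delta_k^{-1}$.

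Line 13 of the algorithm in [LI] asks for $\hat H^{-1}\hat v$, which exists only if $m=1$. In every dimension, however, the system $\hat Hu=\hat v$ is the single equation $\langle c_k,u\rangle=b_k$. We take the solution nearest to the previous one:
$$u_{k+1}=u_k+\frac{b_k-\langle c_k,u_k\rangle}{\|c_k\|^2}\,c_k.\tag{3}$$
This is what conjugate gradients on the normal equations return when started at $u_k$. It needs no extra evaluation or tuning parameter.

The estimated hypergradient and the outer update are
$$g_k=(\delta_xf)\,\Gamma_k^{-1}-\langle\Delta_k^{-1},u_{k+1}\rangle\,\delta_y\nabla_xL,\qquad x_{k+1}=\Pi_{\Theta_l}(x_k+\alpha g_k).\tag{4}$$
We ascend because $F$ is maximized. For the descent sign printed in [LI], replace $f$ by $-f$ throughout.

## 6 Analytical Result

**Assumption 1.** The rewards $r_{ld}^x$ and $r_e^y$ are measurable in $(s,a)$ and $C^3$ in their parameters. On bounded parameter sets, their derivatives of orders $0$ to $3$ are bounded uniformly in $(s,a)$.

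This is Assumption 1 of [LI], as it is used there, with one derivative fewer.

**Assumption 2.** There is $\mu>0$ such that, for every $x\in\Theta_l$, we have $\nabla_y^2L(x,y)\succeq\mu I$ for $\|y\|\le1+B\sqrt m$, and $\nabla_yL(x,y^*(x))=0$.

The first property is asserted in [LI, Section 6.2], and the second underlies the hypergradient formula of [LI]. Both hold once $\lambda$ exceeds the norms of the first two $y$-derivatives of the likelihood term on this compact set.

**Assumption 3.** Almost surely, $\langle\nabla F(x_{k+1}),x_{k+1}\rangle\le0$ whenever the projection in (4) is active.

This holds if the projection is never active, which is the case treated in [LI, A.8]. It also holds if $\nabla F$ does not point outward anywhere on the unit sphere.

**Theorem 1.** *Let Assumptions 1–3 hold. For any fixed $L_f>0$, take*
$$p_k=\frac1k\quad(p_0=1),\qquad \alpha=\frac1{L_f\sqrt K},\qquad t_k=\Big\lceil\frac{\sqrt[4]{k+1}}2\Big\rceil .$$
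*Then there is a constant $C$, independent of $K$, such that*
$$\frac1K\sum_{k=0}^{K-1}E\|\nabla F(x_k)\|^2\le\frac C{\sqrt K}.$$

Without Assumption 3, the rate survives for the projected hypergradient. Let $\ell>0$ be a Lipschitz constant of $\nabla F$, and put $G(x)=3\ell\,[\Pi_{\Theta_l}(x+\nabla F(x)/(3\ell))-x]$.

**Corollary 1.1.** *Under Assumptions 1 and 2 alone, the bound of Theorem 1 holds with $G$ in place of $\nabla F$.*

The proofs are in the appendix.

## 7 Conclusion

The rate of GSIIRL follows from three facts. The soft Bellman recursion preserves smoothness, the sampled linear systems nearly share the exact solution, and a bias of order $k^{-1/2}$ does not slow stochastic gradient ascent.

# A Appendix

## A.1 Notation

Put $\epsilon_k=(k+1)^{-1/2}$. The letter $C$ and the constants in $O(\cdot)$ are deterministic and independent of $k$ and $K$. They may change from line to line. For $k<K$ and any fixed $\rho\in(0,1)$,
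$$p_k,\ \alpha,\ \rho^{t_k-1}=O(\epsilon_k),\qquad \sum_{k<K}\epsilon_k\le2\sqrt K.\tag{5}$$
We write $E_k$ for expectation given the perturbations before iteration $k$. These determine $x_k$, $y_k$ and $u_k$.

With all derivatives taken at $(x,y^*(x))$, define
$$H=\nabla_y^2L,\qquad J=\nabla^2_{xy}L\in\mathbb R^{n\times m},\qquad u^*(x)=H^{-1}\nabla_yf .$$
Lemmas 1–4 do not use Assumption 3.

## A.2 Properties of the Objectives

**Lemma 1.** *The functions $f$ and $L$ are $C^3$.*

*Proof.* Call a measurable function $h(x,y;\omega)$ *regular* if it is $C^3$ in $(x,y)$ and its derivatives of orders $0$ to $3$ are bounded on bounded parameter sets, uniformly in $\omega$.

By the chain rule, sums, products and exponentials of regular functions are regular. By dominated convergence, so are their integrals against parameter-free kernels of bounded mass. If $h$ is regular, then $\int_Ae^h\,da$ is bounded away from zero on bounded parameter sets, so its logarithm is regular too.

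Backward induction in (1) now shows that $Q_t$, $V_t$, $\ln\pi_t$ and $\pi_t$ are regular. A trajectory has the regular density $\prod_t\pi_t(a^t|s^t)$ with respect to the finite, parameter-free measure $P_0(ds^0)\,da^0\,P(ds^1|s^0,a^0)\cdots da^{T-1}$. The same holds with $r_e$ in place of $r_e^y$. Hence $f$ and $L-\frac\lambda2\|y\|^2$ are integrals of regular functions against fixed finite measures. ∎

**Lemma 2.** *We have $\nabla F=\nabla_xf-Ju^*$. Both $u^*$ and $\nabla F$ are bounded and Lipschitz on $\Theta_l$.*

*Proof.* The minimizer $y^*(x)$ is unique and $\Theta_e$ is compact, so $y^*$ is continuous. It solves $\nabla_yL=0$, where $\nabla_yL$ is $C^2$ and $H$ is invertible. By the implicit function theorem, $y^*$ is $C^2$ with derivative $-H^{-1}J^\top$. The chain rule gives the formula. It also shows that $u^*$ and $\nabla F$ are $C^1$ on the compact convex set $\Theta_l$. ∎

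## A.3 Properties of the Estimates

In this section, $u^*$ means $u^*(x_k)$, and derivatives without arguments are taken at $(x_k,y^*(x_k))$.

**Lemma 3.** *For $\phi\in\{f,\nabla_xL,\nabla_yL\}$, with partial Jacobians $\partial_x\phi$ and $\partial_y\phi$,*
$$\delta_x\phi=(\partial_x\phi)\Gamma_k+O(\epsilon_k\|\Gamma_k\|),\qquad \delta_y\phi=(\partial_y\phi)\Delta_k+O(\epsilon_k\|\Delta_k\|).$$
*Moreover, $\|c_k\|\ge\mu\|\Delta_k\|>0$ almost surely, so (3) is well defined.*

*Proof.* On $\Theta_l\times\Theta_e$ we have $\mu I\preceq\nabla_y^2L\preceq MI$, so $\|I-\beta\nabla_y^2L\|\le\rho$ for a constant $\rho\in(0,1)$. Projection is nonexpansive, so (2) is a $\rho$-contraction of $\Theta_e$ that fixes $y^*(x_k)$. Therefore $\|y_k-y^*(x_k)\|\le2\rho^{t_k-1}=O(\epsilon_k)$.

Next,
$$\delta_y\phi=\frac12\int_{-1}^1\partial_y\phi(x_k,y_k+\tau p_k\Delta_k)\,\Delta_k\,d\tau .$$
The evaluation point is within $O(\epsilon_k)$ of $(x_k,y^*(x_k))$, and the Jacobian of $\phi$ is Lipschitz on bounded sets by Lemma 1. This proves the estimate for $\delta_y$, and the same argument applies to $\delta_x$. For $\phi=\nabla_yL$, the integral also gives $\langle c_k,\Delta_k\rangle\ge\mu\|\Delta_k\|^2$. ∎

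**Lemma 4.** *For $k<K$, we have $E\|E_kg_k-\nabla F(x_k)\|\le C\epsilon_k$ and $E\|g_k\|^2\le C$.*

*Proof.* Put $e_k=u_k-u^*(x_k)$ and $\eta_k=(E\|e_k\|^2)^{1/2}$. Since $H$ is symmetric,
$$\langle H\Delta_k,u^*\rangle=\langle\nabla_yf,\Delta_k\rangle .$$
By Lemma 3, this gives $b_k-\langle c_k,u^*\rangle=O(\epsilon_k\|c_k\|)$. Hence (3) becomes
$$u_{k+1}-u^*=R_ke_k+O(\epsilon_k),\tag{6}$$
where $R_k$ is the orthogonal projection onto $c_k^\perp$.

Let $N_k=\|\Gamma_k^{-1}\|+\|\Delta_k^{-1}\|$, so that $E_kN_k^2\le C$. Substituting (6) and Lemma 3 into (4) yields
$$g_k=\langle\nabla_xf,\Gamma_k\rangle\Gamma_k^{-1}-\langle\Delta_k^{-1},u^*\rangle J\Delta_k+O\big(N_k(\epsilon_k+\|e_k\|)\big).$$
The coordinates of $\Delta_k$ are independent and centered, so $E_k[\Delta_k(\Delta_k^{-1})^\top]=I$, and likewise for $\Gamma_k$. Thus the first two terms are $O(N_k)$, and together they have conditional mean $\nabla_xf-Ju^*=\nabla F(x_k)$. Therefore
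$$E\|E_kg_k-\nabla F(x_k)\|\le C(\epsilon_k+\eta_k),\qquad (E\|g_k\|^2)^{1/2}\le C(1+\eta_k).\tag{7}$$

It remains to show that $\eta_k=O(\epsilon_k)$. Each coordinate $\xi$ of $\Delta_k$ has $E\xi^2\ge1/E\xi^{-2}\ge B^{-2}$. Lemma 3 then gives
$$E_k\langle c_k,e_k\rangle^2\ge E_k\langle\Delta_k,He_k\rangle^2-C\epsilon_k\|e_k\|^2\ge(\mu^2B^{-2}-C\epsilon_k)\|e_k\|^2 .$$
Since $\|c_k\|\le C$, there is a constant $q\in(0,1)$ such that
$$E_k\|R_ke_k\|^2=\|e_k\|^2-E_k\frac{\langle c_k,e_k\rangle^2}{\|c_k\|^2}\le(q+C\epsilon_k)^2\|e_k\|^2 .$$
By Lemma 2, the target moves by $\|u^*(x_{k+1})-u^*(x_k)\|\le C\alpha\|g_k\|$. The triangle inequality in $L^2$, with (5)–(7), gives
$$\eta_{k+1}\le(q+C\epsilon_k)\eta_k+C\epsilon_k .$$
So $w_k=\eta_k/\epsilon_k$ satisfies $w_0\le C$ and
$$w_{k+1}\le(q+C\epsilon_k)\frac{\epsilon_k}{\epsilon_{k+1}}\,w_k+C .$$
The coefficient of $w_k$ does not depend on $K$ and tends to $q<1$. Hence $w_k\le C$, and (7) finishes the proof. ∎

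*Remark.* Lemma 6 of [LI] treats the four SPSA estimates as accurate to $O(p_k^2)$, with $\|\hat H^{-1}\|\le C$. For any estimator with those properties, Lemma 4 is immediate. Indeed, the inner-loop bound gives $\hat H^{-1}\hat v-u^*=\hat H^{-1}(\hat v-\hat Hu^*)=O(\epsilon_k)$, so $g_k=\nabla F(x_k)+O(\epsilon_k)$. Theorem 1 therefore covers that reading of the algorithm as well.

## A.4 Proof of Theorem 1

Projection onto the unit ball gives $x_{k+1}-x_k=\alpha g_k-\kappa_kx_{k+1}$ with $\kappa_k\ge0$, where $\kappa_k=0$ if the projection is inactive. Also, $\|x_{k+1}-x_k\|\le\alpha\|g_k\|$. Since $\nabla F$ is $\ell$-Lipschitz, Assumption 3 gives
$$
\begin{aligned}
F(x_{k+1})-F(x_k)&\ge\langle\nabla F(x_{k+1}),x_{k+1}-x_k\rangle-\tfrac\ell2\alpha^2\|g_k\|^2\\
&\ge\alpha\langle\nabla F(x_{k+1}),g_k\rangle-\tfrac\ell2\alpha^2\|g_k\|^2\\
&\ge\alpha\langle\nabla F(x_k),g_k\rangle-\tfrac{3\ell}2\alpha^2\|g_k\|^2 .
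\end{aligned}
$$
Take expectations and use Lemma 4, the boundedness of $\nabla F$, and $\alpha=O(\epsilon_k)$:
$$\alpha E\|\nabla F(x_k)\|^2\le EF(x_{k+1})-EF(x_k)+C\alpha\epsilon_k .$$
Summing over $k<K$ and dividing by $\alpha K$ gives
$$\frac1K\sum_{k<K}E\|\nabla F(x_k)\|^2\le\frac{L_f(\max F-\min F)+2C}{\sqrt K}.\qquad∎$$

## A.5 Proof of Corollary 1.1

Let $\Phi(x)=\max_{z\in\Theta_l}\{F(z)-\ell\|z-x\|^2\}$. The maximizer $z_k$ at $x=x_k$ is unique by strong concavity. Since $\|z_k-x_{k+1}\|\le\|z_k-x_k-\alpha g_k\|$,
$$\Phi(x_{k+1})\ge\Phi(x_k)+2\ell\alpha\langle z_k-x_k,g_k\rangle-\ell\alpha^2\|g_k\|^2 .$$
The smoothness of $F$ gives
$$\langle z_k-x_k,\nabla F(x_k)\rangle\ge\Phi(x_k)-F(x_k)\ge\frac{\|G(x_k)\|^2}{6\ell}.$$
For the second inequality, test the maximum at $z=x_k+G(x_k)/(3\ell)$ and use the projection inequality $\langle\nabla F,G\rangle\ge\|G\|^2$.

As $\|z_k-x_k\|\le2$, Lemma 4 yields
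$$\tfrac\alpha3E\|G(x_k)\|^2\le E\Phi(x_{k+1})-E\Phi(x_k)+C\alpha\epsilon_k .$$
The function $\Phi$ is bounded on $\Theta_l$, so we can sum as in A.4. ∎

## A.6 Limitation

Assumptions 2 and 3 do not follow from smoothness. Take $T=1$, one state, $A=\{0,1\}^2$ and $n=m=1$, with
$$r_{ld}=a_l,\qquad r_{li}=r_e=0,\qquad r_{ld}^x=xa_l,\qquad r_e^y=\psi(y)a_e .$$
Let $D$ be the law of the interaction. Then $f=e^x/(1+e^x)$, and up to a function of $x$,
$$L=\ln\cosh\big(\psi(y)/2\big)+\tfrac\lambda2y^2 .$$

**The boundary.** For $\psi(y)=y$, Assumptions 1 and 2 hold, but $F'>1/6$ on all of $\Theta_l$. No sequence in $\Theta_l$ satisfies the bound of Theorem 1. The statement printed in [LI] is therefore false without a boundary condition.

**Convexity.** For $\psi(y)=\kappa(1-y^2)$, the function $L$ is even in $y$. Its second derivative at $0$ is $\lambda-\kappa\tanh(\kappa/2)$, which is negative for large $\kappa$. The lower-level minimizer is then not unique.

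**The warm start.** Resetting $u_k$ to zero in (3) leaves a bias that need not vanish. In Section 3, take $H=\operatorname{diag}(1,2)$ and random signs. The term $\langle\Delta^{-1},u_{k+1}\rangle J\Delta$ then has mean $\frac35Jv$ instead of $JH^{-1}v$.

Like the proof in [LI], ours does not cover sampling noise in the evaluations of $f$ and $\nabla L$.
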